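# Balanced Truncation Is Optimal in No Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether some error metric makes balanced truncation, the standard method for reducing linear dynamical models, a best approximation. Rass et al. showed how to craft a norm in which a prescribed model is a locally optimal fit. Their idea makes balanced truncation globally optimal for almost any single system, and it also shows where an exception would have to lie. We construct such exceptions. For every sufficiently large $r$, there are a stable system $G$ and a stable model $R$ of order $r$ such that the balanced truncation $G_r$ satisfies $G-G_r=-\frac r2(G-R)$ exactly. Balanced truncation thus misses the optimum by a factor of at least $r/2$ in all norms at once. This order is sharp, since the factor is at most $4r+1$ in the nuclear norm. We also show that in the $H_\infty$ norm the factor is unbounded already for $r=2$.

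## 1 Introduction

Suppose that Alice maintains a large linear model of a plant, and that Bob needs a small one to design a controller. Alice applies balanced truncation [13, 14] and hands over the result. Bob asks in what sense this is the best model of its size. Alice can quote a stability guarantee and an error bound, but no optimality property. If Bob presents a model that does better in one of the usual norms, she can answer that he has measured the error in the wrong way.

Whether this answer can be right is a folklore question of model reduction: *is there any norm in which balanced truncation is optimal?* The hope is not unreasonable, because a closely related method is exactly optimal in the Hankel norm [1, 5].

Work of Rass, König, Wachter, Egger and Hobisch [17] on plausible deniability in machine learning explains why Alice is hard to refute. They take a semi-norm that vanishes on the error of a prescribed model, and add a small term to turn it into a norm. The model becomes locally optimal, unless its error is tangent to the model class. In Section 3 we make this global for model reduction. Almost any example that Bob could try has a norm that vindicates Alice.

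The same argument tells Bob where to look. The crafted norm breaks down if the error is parallel to a difference of two small models. He therefore needs a system that lies on the straight line between its own truncation and a competitor, close to the competitor. Section 4 constructs such systems by means of *decoy modes*, which the truncation discards but which steer its output to a prescribed place. Section 5 illustrates the steering effect, Section 6 discusses related work, and Section 7 states the limitations. The proofs are in the Appendix.

### 1.1 Problem Setting

A *system* is a strictly proper real rational function $G(z)$ with all poles in the open left half-plane. Its *order* is its degree as a rational function. The systems form a real vector space $\mathcal S$, and $\mathcal S_r$ denotes the set of those of order at most $r$.

If $h$ is the impulse response of $G$, the *Hankel operator*
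$$(H_Gx)(\tau)=\int_0^\infty h(\tau+\tau')\,x(\tau')\,d\tau'$$
is self-adjoint on $L^2(0,\infty)$, and its rank is the order of $G$. We call its nonzero eigenvalues the *eigenvalues of $G$*; they should not be confused with the poles. Its singular values are $\sigma_1(G)\ge\sigma_2(G)\ge\dots$. The $H_\infty$, Hankel and nuclear norms are
$$\|G\|_\infty=\sup_{\omega\in\mathbb R}|G(i\omega)|,\qquad \|G\|_H=\sigma_1(G),\qquad \|G\|_N=\sum_j\sigma_j(G),$$
and $\|G\|_H\le\|G\|_\infty$. Our question admits *every* norm on $\mathcal S$. The norm may depend on $r$, and it need not have any continuity or invariance property.

### 1.2 Some Consequences

**Weighted error metrics:** No frequency weight, time window or choice of test inputs can make balanced truncation a best approximation. In our examples, its output error has $r/2$ times the magnitude of the competitor's, for every input and at every instant.

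**Near-optimality:** Balanced truncation is often close to the $H_\infty$ optimum in practice. Theorem 3 shows that no guarantee of this kind holds with a factor that depends only on the reduced order.

## 2 Definitions

### 2.1 Balanced Truncation

A system $G$ has a minimal realization $G(z)=C(z-A)^{-1}B$ on the range of $H_G$, given by
$$Ax=x',\qquad B=h,\qquad Cx=x(0).$$
Its observability Gramian is the identity, and its controllability Gramian is $H_G^2$. An orthonormal eigenbasis of $H_G$ therefore gives a balanced realization up to a diagonal scaling, which does not affect truncation. The usual definition [2] thus takes the following form.

**Definition 1 (Balanced Truncation).** Let $\sigma_r(G)>\sigma_{r+1}(G)$, and let $\Pi$ be the spectral projection of $H_G$ for its $r$ eigenvalues of largest modulus. The *balanced truncation* $G_r$ is the transfer function of $(\Pi A\Pi,\Pi B,C\Pi)$ on the range of $\Pi$.

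Whenever we write $G_r$, the strict inequality $\sigma_r>\sigma_{r+1}$ is understood, so ties play no role. It is known that $G_r$ is a stable system of order exactly $r$ [16], and that [3, 5]
$$\|G-G_r\|_\infty\le 2\sum_{j>r}\sigma_j(G).\tag{1}$$

### 2.2 Optimality and Quasi-Optimality

**Definition 2 (Loss Factor).** The *loss factor* $\rho_r(\|\cdot\|)\in[1,\infty]$ of a norm on $\mathcal S$ is the supremum of
$$\|G-G_r\|\,/\,\|G-R\|$$
over all $G\notin\mathcal S_r$ for which $G_r$ is defined, and all $R\in\mathcal S_r$. Balanced truncation is *optimal* at order $r$ if $\rho_r=1$, and *quasi-optimal* if $\rho_r<\infty$.

Intuitively: *the loss factor is the most that Bob can gain over Alice once the norm is fixed.*

### 2.3 Positive Sums and Their Weights

For $\lambda>0$, put $g_\lambda(z)=2\lambda/(z+\lambda)$. A *positive sum* is a system $\sum_j a_jg_{\lambda_j}$ with $a_j>0$ and distinct $\lambda_j>0$. Its eigenvalues are positive.

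The *weight* of a simple eigenvalue with real eigenfunction $v$ is
$$u=\frac{v(0)^2}{2\|v\|_{L^2}^2}.$$
For example, $ag_\lambda$ has the single eigenvalue $a$, with weight $\lambda$. The next fact is a special case of the balanced canonical form [15].

**Lemma 1.** *Let $G$ be a positive sum whose $r$ largest eigenvalues are simple. If a positive sum $Q$ of order $r$ has these $r$ eigenvalues, with the same weights, then $G_r=Q$.*

## 3 Optimality by a Crafted Norm

We first adapt the construction of [17]. Its rank condition concerns tangent vectors of the model class. Replacing these by differences of models gives global optimality.

**Theorem 1.** *Let $G^1,\dots,G^k\in\mathcal S$ and $Q^1,\dots,Q^k\in\mathcal S_r$. Suppose that the span of the errors $G^j-Q^j$ contains no nonzero system of order at most $2r$. Then there is a norm on $\mathcal S$, equivalent to the Hankel norm, in which every $Q^j$ is the unique best approximation of $G^j$ from $\mathcal S_r$.*

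Apply this to one system $G\notin\mathcal S_r$ and $Q=G_r$. The hypothesis holds if $G$ has order greater than $3r$. It also holds if $G$ and $G_r$ have no common pole. So an example that defeats all norms must have low order, and it must share poles with its own truncation.

## 4 Undeniable Suboptimality

Guided by Theorem 1, we look for $R,Q\in\mathcal S_r$ and a small $t>0$ such that
$$G=(1-t)R+tQ\qquad\text{and}\qquad G_r=Q.\tag{2}$$
The system then consists almost entirely of $R$, yet the truncation returns $Q$.

### 4.1 The Main Result

By Lemma 1, truncation retains the weights of the eigenvalues that it keeps. The next lemma says that fast modes change the weights of slower ones, however far apart their frequencies are. This change persists after the fast modes have been discarded.

For a finite multiset $D$ of positive numbers, write
$$\mu_D(s)=\prod_{s'\in D}\Big(\frac{s+s'}{s-s'}\Big)^2 .$$

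**Lemma 2.** *Let $F_1,\dots,F_K$ be positive sums, where empty sums are allowed, and put $F^\eta(z)=\sum_cF_c(z/\eta^c)$. As $\eta\downarrow0$, the eigenvalues of $F^\eta$ converge to the combined list of eigenvalues of $F_1,\dots,F_K$.*

*Let $s$ occur only once in this list, as an eigenvalue of $F_c$ with weight $u$. For small $\eta>0$, denote the corresponding eigenvalue of $F^\eta$ by $\tilde s$ and its weight by $\eta^c\tilde u$. Then $\tilde s$ and $\tilde u$ extend analytically to $\eta=0$, jointly in $\eta$ and the coefficients and poles of $F_1,\dots,F_K$. At $\eta=0$,*
$$\tilde s=s,\qquad \tilde u=u\cdot\mu_D(s),$$
*where $D$ lists the eigenvalues of $F_1,\dots,F_{c-1}$.*

We will use about $r/2$ fast decoy modes, each with eigenvalue $t/2$, where $t\approx2/r$. Together they multiply the weight of an eigenvalue near $1$ by about $e^2$. The dominant poles of $Q$ are then displaced from those of $R$ by this factor. Consequently, the summand $tQ$ in (2) contributes new eigenvalues of about $t\tanh^2 1\approx0.58\,t$. These exceed $t/2$, so the truncation keeps them and discards the decoys, as intended. Appendix B.3 turns this outline into an exact solution of (2).

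**Theorem 2.** *There is an $r_0$ such that for every $r\ge r_0$ there are positive sums $G$ of order $2r$ and $R$ of order $r$ with $\sigma_r(G)>\sigma_{r+1}(G)$ and*
$$G-G_r=-\frac r2\,(G-R).$$

Since this is an identity of transfer functions, the choice of norm has no influence on the ratio of the two errors.

**Corollary 1.** *For all $r\ge r_0$,*
$$\frac r2\;\le\;\inf_{\|\cdot\|}\rho_r(\|\cdot\|)\;\le\;\rho_r(\|\cdot\|_N)\;\le\;4r+1,$$
*where the infimum is over all norms on $\mathcal S$. In particular, no norm makes balanced truncation optimal at every order, or quasi-optimal with a factor $o(r)$.*

**Remark 1.** The lower bound uses only the homogeneity of the norm. It therefore covers non-convex error measures such as quasi-norms, even when they are chosen after seeing $G$.

### 4.2 Multi-Output Models and Residualization

The definitions extend in the usual way to matrix-valued systems and to systems with a constant term [2]. A common variant of the method is *balanced residualization*, also called singular perturbation approximation. It amounts to substituting $1/z$ for $z$, truncating, and substituting back [11].

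**Corollary 2.** *For $r\ge r_0$, the identity of Theorem 2 has solutions with $G\ne R$ for any numbers of inputs and outputs. The same is true for balanced residualization of stable proper systems.*

### 4.3 The $H_\infty$ Norm

Corollary 1 shows that the nuclear norm is as favorable to balanced truncation as any norm, up to a constant. In view of (1), one might expect the same of the $H_\infty$ norm. This is false, because decoy modes can also push a resonance along the frequency axis until the truncation misses it.

**Theorem 3.** *For every $\varepsilon_0>0$ there are $G\in\mathcal S$ and $R\in\mathcal S_2$ with $\sigma_2(G)>\sigma_3(G)$ and*
$$\|G-R\|_\infty\le\varepsilon_0,\qquad\|G-G_2\|_\infty\ge1 .$$
*Hence $\rho_2(\|\cdot\|_\infty)=\infty$.*

## 5 Numerical Illustration

The steering effect can be checked by hand on $G=g_1+\frac13g_\Lambda$, whose truncation is $G_1=s_1g_{u_1}$. By the formulas of Appendix A, the eigenvalues $s_1>s_2$ and their weights satisfy
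$$s_1+s_2=\tfrac43,\quad s_1s_2=\tfrac13\Big(\frac{\Lambda-1}{\Lambda+1}\Big)^2,\quad u_1+u_2=1+\Lambda,\quad s_1u_1+s_2u_2=1+\tfrac\Lambda3 .$$
Solving these equations gives the following values.

| $\Lambda$ | $s_1$ | $u_1$ |
|---|---|---|
| 10 | 1.137 | 2.31 |
| 100 | 1.019 | 3.68 |
| 1000 | 1.002 | 3.96 |
| limit given by Lemma 2 | 1 | 4 |

The dominant mode of $G$ has its pole at $-1$, but the pole of the truncation tends to $-4$. No proof depends on this table.

## 6 Related Work

Balancing is due to Mullis and Roberts [14] and Moore [13]. Stability of the truncation was proved by Pernebo and Silverman [16], and the bound (1) by Enns [3] and Glover [5]. Nuclear systems are treated in [6]. The upper bound in Corollary 1 is a short consequence of (1), and we claim no novelty for it.

The closest earlier results concern one norm at a time. Kabamba [9] and Hyland and Bernstein [8] showed that balanced truncation can be a poor choice in the $H_2$ norm. In the Hankel norm, the optimum is attained by a different method [1, 5]. In the $H_\infty$ norm, (1) and the lower bound $\sigma_{r+1}(G)$ give the factor $2(n-r)$ for systems of order $n$, and Theorem 3 shows that some dependence on $n$ is necessary. We know of no earlier result that excludes all norms, or that shows the $H_\infty$ factor to be unbounded at a fixed reduced order.

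Asking for a criterion that a given solution optimizes goes back at least to Kalman [10]. The norm in Theorem 1 is that of Rass et al. [17], with the modification described in Section 3. Their paper does not consider model reduction.

Several ingredients of our constructions are classical. Eigenvalues and weights are the parameters of Ober's canonical form [15], and data of this kind underlie the inverse spectral theory of Hankel operators [4, 12]. Sums of widely separated modes are the standard examples for the tightness of (1). The factors of $\mu_D$ have the form of the phase shifts in soliton collisions [7]. Our contribution is to use them to solve (2) exactly.

## 7 Conclusions

### 7.1 Crafted Norms and Their Limits

The freedom to choose the error metric lets Alice justify balanced truncation on almost any given example. It does not let her justify the method. Whichever norm she chooses, the worst-case loss grows at least linearly with the reduced order, and the nuclear norm attains this rate.

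### 7.2 Remaining Questions

We have not computed $r_0$, and Theorem 2 does not exclude a norm tailored to one small order, such as $r=1$. The asymptotic constant in Corollary 1 is only located between $1/2$ and $4$. Direct truncation in discrete time is a different map, which we have not treated. Finally, our examples have widely spread poles. They rule out general guarantees, but they do not contradict the good behavior of the method on typical models.

## References

[1] V. M. Adamjan, D. Z. Arov, M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR Sbornik* 15, 1971.

[2] A. C. Antoulas. *Approximation of Large-Scale Dynamical Systems*. SIAM, 2005.

[3] D. F. Enns. Model reduction with balanced realizations: an error bound and a frequency weighted generalization. *Proc. 23rd IEEE Conference on Decision and Control*, 1984.

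[4] P. Gérard, S. Grellier. *The cubic Szegő equation and Hankel operators*. Astérisque 389, 2017.

[5] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control* 39, 1984.

[6] K. Glover, R. F. Curtain, J. R. Partington. Realisation and approximation of linear infinite-dimensional systems with error bounds. *SIAM J. Control Optim.* 26, 1988.

[7] R. Hirota. Exact solution of the Korteweg–de Vries equation for multiple collisions of solitons. *Phys. Rev. Lett.* 27, 1971.

[8] D. C. Hyland, D. S. Bernstein. The optimal projection equations for model reduction and the relationships among the methods of Wilson, Skelton, and Moore. *IEEE Trans. Automat. Control* 30, 1985.

[9] P. T. Kabamba. Balanced gains and their significance for $L^2$ model reduction. *IEEE Trans. Automat. Control* 30, 1985.

[10] R. E. Kalman. When is a linear control system optimal? *J. Basic Engineering* 86, 1964.

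[11] Y. Liu, B. D. O. Anderson. Singular perturbation approximation of balanced systems. *Int. J. Control* 50, 1989.

[12] A. V. Megretskii, V. V. Peller, S. R. Treil. The inverse spectral problem for self-adjoint Hankel operators. *Acta Math.* 174, 1995.

[13] B. C. Moore. Principal component analysis in linear systems: controllability, observability, and model reduction. *IEEE Trans. Automat. Control* 26, 1981.

[14] C. T. Mullis, R. A. Roberts. Synthesis of minimum roundoff noise fixed point digital filters. *IEEE Trans. Circuits Syst.* 23, 1976.

[15] R. Ober. Balanced realizations: canonical form, parametrization, model reduction. *Int. J. Control* 46, 1987.

[16] L. Pernebo, L. M. Silverman. Model reduction via balanced state space representations. *IEEE Trans. Automat. Control* 27, 1982.

[17] S. Rass, S. König, J. Wachter, M. Egger, M. Hobisch. Supervised machine learning with plausible deniability. arXiv:2106.04267, 2021.

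## Appendix A: Eigenvalues and Weights

### A.1 Proof of Lemma 1

Let $v_j$ be orthonormal eigenfunctions of $H_G$ with eigenvalues $s_j>0$. Choose their signs so that $w_j:=v_j(0)\ge0$. In this basis,
$$C_j=w_j,\qquad B_j=\langle h,v_j\rangle=(H_Gv_j)(0)=s_jw_j,\qquad A_{jl}=\langle v_l',v_j\rangle .$$
Integration by parts gives $A_{jl}+A_{lj}=-w_jw_l$. The operator $AH_G$ has the symmetric kernel $h'(\tau+\tau')$, so $A_{jl}s_l=A_{lj}s_j$. Hence
$$A_{jl}=-\frac{s_jw_jw_l}{s_j+s_l}.$$
Thus $G_r$ is determined by the $r$ largest eigenvalues and their weights $u_j=w_j^2/2$. The same formulas give a realization of $Q$, so $G_r=Q$. ∎

Computing the trace of $A$ and the number $CB=h(0)$ also shows that a positive sum with simple eigenvalues satisfies
$$\sum_ju_j=\sum_j\lambda_j,\qquad\sum_js_ju_j=\sum_ja_j\lambda_j.\tag{3}$$

### A.2 A Matrix Form

For a positive sum, the functions $e^{-\lambda_j\tau}$ form a basis of the range of the Hankel operator. Their Gram matrix $\Gamma$ and the matrix $T$ of the operator are
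$$\Gamma_{jl}=\frac1{\lambda_j+\lambda_l},\qquad T_{jl}=\frac{2a_j\lambda_j}{\lambda_j+\lambda_l}.\tag{4}$$
If $Tx=sx$ with $s$ simple, then the weight of $s$ is
$$u=\frac{(\mathbf 1^\top x)^2}{2\,x^\top\Gamma x}.\tag{5}$$
Let $y$ be the left eigenvector with $y^\top x=1$. Since $T^\top\Gamma=\Gamma T$, the vector $\Gamma x$ is also a left eigenvector, and so $\Gamma x=(x^\top\Gamma x)\,y$. Row $j$ of $Tx=sx$ then gives
$$(x^\top\Gamma x)\,y_j=\frac{s\,x_j}{2a_j\lambda_j}.\tag{6}$$

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Let $W$ be the span of the errors. The function $\sigma_{2r+1}$ is continuous and positive on the unit sphere of this finite-dimensional space. Hence there is a $\gamma>0$ with $\sigma_{2r+1}(E)\ge\gamma\|E\|_H$ for all $E\in W$. Define the semi-norm
$$b(X)=\min_{E\in W}\|X-E\|_H .$$

For $X\in\mathcal S_{2r}$ and $E\in W$, we have $\|X-E\|_H\ge\sigma_{2r+1}(E)\ge\gamma\|E\|_H$. The triangle inequality gives $\|X\|_H\le(1+1/\gamma)\|X-E\|_H$. Therefore
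$$b(X)\ge\tfrac\gamma{1+\gamma}\|X\|_H\qquad(X\in\mathcal S_{2r}).$$

Fix $0<\alpha<\gamma/(1+\gamma)$, and put $\|X\|=b(X)+\alpha\|X\|_H$. This is a norm equivalent to $\|\cdot\|_H$. Let $R\in\mathcal S_r$ differ from $Q^j$, and put $E=G^j-Q^j$ and $X=Q^j-R\in\mathcal S_{2r}$. Then
$$\|G^j-R\|=b(X)+\alpha\|E+X\|_H\ge\alpha\|E\|_H+b(X)-\alpha\|X\|_H>\alpha\|E\|_H=\|G^j-Q^j\|.\qquad∎$$

### B.2 Proof of Lemma 2

Let $c(j)$ be the number of the block $F_c$ that contains mode $j$. The matrix $T(\eta)$ of $F^\eta$ is given by (4), with $\eta^{c(j)}\lambda_j$ in place of $\lambda_j$. It is analytic at $\eta=0$, where it is block upper triangular. Its diagonal blocks are the matrices $T_c$ of the $F_c$, and $T(0)_{jl}=2a_j$ if $c(j)<c(l)$. This proves the first claim.

The eigenvalue $s$ of $T(0)$ is algebraically simple. So it continues analytically to an eigenvalue $\tilde s$, with right and left eigenvectors $x,y$ that are analytic and satisfy $y^\top x=1$. At $\eta=0$, the vector $x$ vanishes on the blocks after $c$, and $y$ vanishes on those before $c$. Their parts $x^{(c)},y^{(c)}$ in block $c$ are then right and left eigenvectors of $T_c$ with inner product $1$.

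*The denominator of (5).* Choose $j$ in block $c$ with $y_j\ne0$ at $\eta=0$. For small $\eta>0$, equation (6) reads
$$\eta^c\,x^\top\Gamma x=\frac{\tilde s\,x_j}{2a_j\lambda_jy_j}.$$
The right side is analytic at $\eta=0$. By (6) for $F_c$ alone, its value there is $(x^{(c)})^\top\Gamma_c\,x^{(c)}>0$, where $\Gamma_c$ is the Gram matrix of $F_c$. Hence $\tilde u$ is analytic.

*The numerator of (5).* At $\eta=0$, let $\xi_d$ be the sum of the entries of $x$ in blocks $d,d+1,\dots,K$. For $d<c$, the eigenvalue equation says
$$(s-T_d)\,x^{(d)}=2\xi_{d+1}\,a^{(d)},$$
where $a^{(d)}$ is the coefficient vector of $F_d$. The matrix determinant lemma gives
$$\xi_d=\xi_{d+1}\Big(1+2\cdot\mathbf 1^\top(s-T_d)^{-1}a^{(d)}\Big)=\xi_{d+1}\,\frac{\det\big(s-T_d+2a^{(d)}\mathbf 1^\top\big)}{\det(s-T_d)}.$$
The matrix $2a^{(d)}\mathbf 1^\top-T_d$ has the entries $2a_j\lambda_l/(\lambda_j+\lambda_l)$. It is therefore similar to $T_d$, by means of $\operatorname{diag}(\lambda_j)$. So the last quotient equals $\prod(s+s')/(s-s')$, taken over the eigenvalues $s'$ of $F_d$.

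Multiplying over $d<c$ gives $(\mathbf 1^\top x)^2=\mu_D(s)\,(\mathbf 1^\top x^{(c)})^2$. By (5), $\tilde u=u\,\mu_D(s)$ at $\eta=0$. ∎

### B.3 Proof of Theorem 2

Put
$$m=\lfloor r/2\rfloor,\qquad t=\frac2{r+2},\qquad k(x)=\Big(\frac{x-1}{x+1}\Big)^2 .$$
As $r\to\infty$, we have $t\to0$ and $mt\to1$. Note that $k(e^{2y})=\tanh^2y$ and $0.55<\tanh^21<0.6$. We write $s_j(\cdot)$ and $u_j(\cdot)$ for the $j$-th largest eigenvalue and its weight.

**Step 1: The blocks.** We use $r$ blocks $F_c=\alpha_cg_1+tQ_c$, of three kinds.

- *Decoy blocks*, for $c=1,\dots,m$. Here $\alpha_c=t/2$ and $Q_c=0$.
- *Long blocks*, for $c=m+1,\dots,2m$. Here $\alpha_c$ is near $1$, and $Q_c=ag_\lambda+tb\,g_{1/\delta}$. Each has its own four unknowns $a,\lambda,b,\delta$.
- One *short block*, for $c=r$, if $r$ is odd. Here $\alpha_c=1/2$ and $Q_c=ag_\lambda$, with two unknowns $a,\lambda$.

The orders of the $Q_c$ add up to $r$, and there are $2r$ unknowns. We call the two largest eigenvalues of a long block, and the largest one of the short block, *kept*. All other eigenvalues of the $F_c$ are called *discarded*.

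**Step 2: The data of a long block.** Consider
$$Q=ag_\lambda+tb\,g_{1/\delta},\qquad F=\alpha g_1+ta\,g_\lambda+t^2b\,g_{1/\delta},$$
with $p=(\alpha,a,\lambda,b,\delta)$ near $p_0=(1,1,e^2,\tanh^21,0)$, and with $t,\delta>0$ small. We claim that the following eight quantities extend analytically to a neighborhood of $(p,t)=(p_0,0)$, and take these values at $t=0$:
$$\begin{aligned}
s_1(Q)&=a,& u_1(Q)&=\lambda,& s_2(Q)/t&=b\,k(\lambda\delta),& \delta\,u_2(Q)&=1,\\
s_1(F)&=\alpha,& u_1(F)&=1,& s_2(F)/t&=a\,k(\lambda),& u_2(F)&=\lambda .
\end{aligned}\tag{7}$$

For both systems, the matrices (4) are analytic at $\delta=t=0$. At $t=0$, only the first row of $T$ is nonzero. Its diagonal entry is then a simple eigenvalue, with the first unit vector as eigenvector. Together with (5), this proves the claims about $s_1$ and $u_1$.

For $Q$, the determinant of $T$ and the first identity in (3) give
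$$s_2(Q)/t=\frac{ab\,k(\lambda\delta)}{s_1(Q)},\qquad \delta\,u_2(Q)=1+\delta\big(\lambda-u_1(Q)\big).$$

For $F$, write $T=\operatorname{diag}(1,t,t^2)\,M$, where $M$ does not depend on $t$. For $t\ne0$, the equation $Tx=t\zeta x$ is equivalent to
$$\big(\operatorname{diag}(1,1,t)\,M-\zeta\operatorname{diag}(t,1,1)\big)x=0 .$$
At $t=0$, this matrix has the determinant $\alpha\zeta\,(\zeta-ak(\lambda))$. The root $\zeta=ak(\lambda)$ is simple, and the kernel there is spanned by $x=(-2/(1+\lambda),1,0)^\top$. The root continues analytically, and so does a kernel vector, taken from the adjugate matrix. At $t=0$ we have $(\mathbf 1^\top x)^2=k(\lambda)$ and $x^\top\Gamma x=k(\lambda)/(2\lambda)>0$. So the weight (5) is analytic, with value $\lambda$.

Finally, $H_F$ differs from an operator of rank two by an operator of norm $t^2b$. Hence
$$0<s_3(F)\le t^2b\le t^2.\tag{8}$$
In particular, $t\zeta$ is indeed the second eigenvalue. This proves (7).

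**Step 3: Solving one block.** Call a multiset $D$ *admissible* if it consists of $m$ copies of $t/2$ and at most $m$ numbers in $(0,t^2]$. As $r\to\infty$, we have, uniformly over admissible $D$,
$$\mu_D(s)\to e^{2/s}\ \text{ in }C^1[\tfrac14,2],\qquad \frac1{\mu_D(t\zeta)}\to0\ \text{ in }C^1[0.55,0.6],\tag{9}$$
the latter as a function of $\zeta$.

For the first limit, write $\log\mu_D(s)=4\sum_{s'\in D}\operatorname{artanh}(s'/s)$, and use that $\max D\to0$ and $\sum_{s'\in D} s'\to1/2$. For the second, each copy of $t/2$ contributes a factor of at most $11^{-2}$, and the other factors are at most $1$. So the function is at most $11^{-2m}$, while its logarithmic derivative is $O(m)$.

For a long block, consider the equations
$$\begin{aligned}
s_1(Q)-s_1(F)&=0,&\qquad u_1(Q)-\mu_D(s_1(F))\,u_1(F)&=0,\\
\frac{s_2(Q)-s_2(F)}t&=0,&\qquad \frac1{u_2(Q)}-\frac1{\mu_D(s_2(F))\,u_2(F)}&=0 .
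\end{aligned}\tag{10}$$
Here $1/u_2(Q)=\delta/(\delta u_2(Q))$ is analytic at $\delta=0$. By (7) and (9), the left sides converge in $C^1$ on a fixed neighborhood of $p_0$, uniformly in $D$, to
$$a-\alpha,\qquad\lambda-e^{2/\alpha},\qquad b\,k(\lambda\delta)-a\,k(\lambda),\qquad\delta .$$
This limit vanishes on the curve
$$(a,\lambda,b,\delta)=\big(\alpha,\ e^{2/\alpha},\ \alpha\tanh^2(1/\alpha),\ 0\big),$$
and its Jacobian with respect to $(a,\lambda,b,\delta)$ has determinant $1$ there.

Nondegenerate zeros persist under $C^1$-small perturbations. So there is a fixed interval $I$ around $1$ such that, for all large $r$ and all admissible $D$, the system (10) has a curve of solutions parameterized by $\alpha\in I$. The Jacobian is invertible along these curves, and they converge in $C^1(I)$ to the limit curve, uniformly in $D$. We record two further properties, valid for large $r$.

1. The solutions define positive sums. Indeed, $\delta u_2(Q)$ is close to $1$, so the last equation of (10) forces $\delta>0$. Since $\delta\to0$, we also have $1<\lambda<1/\delta$.
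2. Along the curves, $s_1(F)$ and $s_2(F)/t$ converge in $C^1(I)$ to $\alpha$ and $\alpha\tanh^2(1/\alpha)$. The derivative of the second function at $\alpha=1$ is $(\sinh2-4)\tanh 1/(2\cosh^21)\neq0$. After shrinking $I$, independently of $r$ and $D$, both eigenvalues are therefore strictly monotone in $\alpha$. They also satisfy $s_1(F)>3/4$ and $0.55t<s_2(F)<0.6t$.

For the short block, we impose only the first two equations of (10). The argument for $s_1$ and $u_1$ in Step 2 applies unchanged. The equations converge in $C^1$ to $a-\frac12=0$ and $\lambda-e^4=0$, so they have a nearby solution with invertible Jacobian. The discarded eigenvalue satisfies
$$\frac{s_2(F)}t=\frac{a\,k(\lambda)}{2s_1(F)}\to\tfrac12\tanh^22<\tfrac12 .$$

**Step 4: Solving all blocks.** Fix $r$ so large that Step 3 applies. Treat the blocks $c=m+1,\dots,r$ in increasing order. Let $D_c$ list the discarded eigenvalues of the earlier blocks. It is admissible by (8), and because the short block comes last. Solve the equations of block $c$ with $D=D_c$.

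For a long block, choose $\alpha_c\in I$ so that its two kept eigenvalues differ from all earlier kept eigenvalues. By strict monotonicity, this excludes only finitely many values of $\alpha_c$. The kept eigenvalue of the short block is near $1/2$, so it differs from all others.

We now have $r$ distinct kept eigenvalues, all greater than $0.55t$. They are exactly the eigenvalues of the $Q_c$. All discarded eigenvalues are at most $t/2$. From here on, the $\alpha_c$ are fixed.

**Step 5: Joining the blocks.** Let the $2r$ unknowns vary near the values just found, and put
$$G(z)=\sum_cF_c(z/\eta^c),\qquad Q(z)=\sum_cQ_c(z/\eta^c).$$
For each kept eigenvalue, say the $j$-th one of block $c$, Lemma 2 applies to both sums. It gives analytic functions $\tilde s^G_{cj},\tilde u^G_{cj}$ and $\tilde s^Q_{cj},\tilde u^Q_{cj}$ of $\eta$ and the unknowns. Consider the $2r$ equations
$$\tilde s^Q_{cj}-\tilde s^G_{cj}=0,\qquad\log\tilde u^Q_{cj}-\log\tilde u^G_{cj}=0.\tag{11}$$

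Let $K_c$ list the kept eigenvalues of $F_1,\dots,F_{c-1}$, and let $K_c'$ list the eigenvalues of $Q_1,\dots,Q_{c-1}$. At $\eta=0$, the left sides of (11) are $s_j(Q_c)-s_j(F_c)$ and
$$\log\frac{u_j(Q_c)}{\mu_{D_c}(s_j(F_c))\,u_j(F_c)}+\log\frac{\mu_{K_c'}(s_j(Q_c))}{\mu_{K_c}(s_j(F_c))}.\tag{12}$$
At the point found in Step 4, we have $K_c'=K_c$, and all these expressions vanish.

At $\eta=0$, the equations of block $c$ involve only the blocks up to $c$. So their Jacobian with respect to the unknowns is block triangular. To compute a diagonal block, hold the earlier blocks fixed. The differential of the second term in (12) is then a multiple of the differential of $s_j(Q_c)-s_j(F_c)$. The differential of the first term is a nonzero multiple of that of the corresponding weight equation in (10). Thus the diagonal block arises from the Jacobian in Step 3 by invertible row operations, and it is invertible.

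By the implicit function theorem, (11) has a solution for every small $\eta>0$, and this solution tends to the point of Step 4 as $\eta\to0$. For small $\eta$, different blocks have different poles. So $G$ and $Q$ are positive sums of orders $2r$ and $r$. By the first claim of Lemma 2, the $\tilde s^G_{cj}$ are the $r$ largest eigenvalues of $G$, and they are simple. In particular, $\sigma_r(G)>\sigma_{r+1}(G)$. Lemma 1 and (11) now give $G_r=Q$.

Finally,
$$R:=\frac{G-tQ}{1-t}=\frac1{1-t}\sum_{c=1}^r\alpha_c\,g_{\eta^c}$$
is a positive sum of order $r$, and (2) holds. Hence $G-G_r=(1-t)(R-Q)$ and $G-R=-t(R-Q)$. Since $(1-t)/t=r/2$, the theorem follows. ∎

### B.4 Proof of Corollary 1

The lower bound follows from Theorem 2, where $G\notin\mathcal S_r$.

For the upper bound, put $\Sigma=\sum_{j>r}\sigma_j(G)$. By (1), each of the first $2r$ singular values of $G-G_r$ is at most $2\Sigma$. Since $H_{G_r}$ has rank $r$, we have $\sigma_{2r+j}(G-G_r)\le\sigma_{r+j}(G)$ for $j\ge1$. Summing gives $\|G-G_r\|_N\le(4r+1)\Sigma$.

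For $R\in\mathcal S_r$, we likewise have $\sigma_j(G-R)\ge\sigma_{r+j}(G)$, and so $\|G-R\|_N\ge\Sigma$. ∎

### B.5 Proof of Corollary 2

Place $G$ and $R$ in one entry of a matrix whose other entries are zero. This adds zero columns to $B$ and zero rows to $C$. The Gramians do not change, so the truncation is $G_r$ in the same entry.

For residualization, use the stable proper systems $G(1/z)$ and $R(1/z)$. The reduced model of the first is $G_r(1/z)$, and the identity of Theorem 2 is preserved by the substitution. ∎

### B.6 Proof of Theorem 3

We build an example with complex coefficients, and then make it real by modulation. Four parameters are chosen in this order: $\varepsilon>0$ small, $N$ a large multiple of $4$, $\eta\in(0,\frac12]$ small, and $\Omega$ large. Put
$$F=\sum_{j=0}^Na_jg_{\lambda_j},\qquad\lambda_j=\eta^{-j},\qquad a_0=1,\qquad a_j=\varepsilon\, i^j\quad(j\ge1).$$
Then $F(0)=2$.

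**Step 1: The decoys are small.** Fix a real $\omega$. We use $|g_\lambda(i\omega)-2|\le2|\omega|/\lambda$ for $\lambda\ge|\omega|$, and $|g_\lambda(i\omega)|\le2\lambda/|\omega|$ for $\lambda<|\omega|$. Each of these two bounds sums to at most $4$ over the relevant $\lambda_j$. Every sum of consecutive $a_j$ with $j\ge1$ has modulus at most $\sqrt2\,\varepsilon$. Therefore
$$\|F-g_1\|_\infty\le(2\sqrt2+8)\,\varepsilon\le11\varepsilon.\tag{13}$$

**Step 2: The dominant eigenfunction.** Let $Y$ be the complex span of the $e^{-\lambda_j\tau}$. Consider the real-linear map $v\mapsto H_F\bar v$ on $Y$. In coordinates it is $x\mapsto T\bar x$, with $T$ as in (4).

As $\eta\to0$, the entry $T_{jl}$ tends to $2a_j$ for $l<j$ and to $0$ for $l>j$, while $T_{jj}=a_j$. The limit map is block triangular over the reals. It has the simple eigenvalues $1$ and $-1$, and all its other eigenvalues are $\pm\varepsilon$. So for small $\eta$ there is a simple eigenvalue $\sigma\to1$, with an eigenfunction
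$$v=\sum_jx_je^{-\lambda_j\tau},\qquad H_F\bar v=\sigma v .$$
The function $iv$ belongs to the eigenvalue $-\sigma$. After a real scaling, the coefficients of $v$ converge to the solution of
$$x_0=1,\qquad x_j=a_j(\bar x_j+2\bar\xi_{j-1}),\qquad\text{where }\xi_j=x_0+\dots+x_j .$$
Solving for $x_j$ gives
$$x_j=\frac{2(a_j\bar\xi_{j-1}+\varepsilon^2\xi_{j-1})}{1-\varepsilon^2},\qquad \xi_j=\frac{(1+\varepsilon^2)\,\xi_{j-1}+2a_j\bar\xi_{j-1}}{1-\varepsilon^2}.\tag{14}$$

Put $\beta=\int_0^\infty v'\bar v\,d\tau$. In terms of the coefficients of $v$, this is $-\sum_{j,l}\lambda_jx_j\bar x_l/(\lambda_j+\lambda_l)$. So, as $\eta\to0$,
$$v(0)\to\xi_N,\qquad-\operatorname{Im}\beta\to\sum_{j=1}^N\operatorname{Im}(x_j\bar\xi_{j-1})=\frac2{1-\varepsilon^2}\sum_{j=1}^N\operatorname{Im}\big(a_j\bar\xi_{j-1}^{\,2}\big),\tag{15}$$
where $x_j$ and $\xi_j$ now denote the limit values from (14).

**Step 3: One period.** Each step in (14) is a real-linear map of $\mathbb C$ with determinant $1$. Let $W$ be the composition of the first four steps, so that $\xi_{4n}=W^n\xi_0$. We have
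$$\sum_{j=1}^4a_j=0,\qquad\sum_{1\le l<j\le4}a_j\bar a_l=(-2+2i)\,\varepsilon^2 .$$
Expanding (14) therefore gives
$$W\xi=\big(1+8\varepsilon^2+4(-2+2i)\varepsilon^2\big)\xi+O(\varepsilon^3|\xi|)=(1+8i\varepsilon^2)\,\xi+O(\varepsilon^3|\xi|).$$
Hence $2-\operatorname{tr}W=\det(W-I)=64\varepsilon^4+O(\varepsilon^5)$. For small $\varepsilon$, we get $|\operatorname{tr}W|<2$, so $W$ is similar to a rotation. Thus $|\xi_{4n}|$ stays between two positive constants that do not depend on $n$.

In a period that starts at $\xi$, with its steps numbered $j=1,\dots,4$, we have
$$\bar\xi_{j-1}^{\,2}=\bar\xi^{\,2}+4|\xi|^2\sum_{1\le l<j}\bar a_l+O(\varepsilon^2|\xi|^2).$$
So this period contributes $(16\varepsilon^2+O(\varepsilon^3))\,|\xi|^2$ to the last expression in (15).

Fix $\varepsilon\le\varepsilon_0/22$ so small that $W$ is similar to a rotation and this contribution is at least $\varepsilon^2|\xi|^2$. The last expression in (15) then tends to infinity with $N$, while $\xi_N$ stays bounded. We can therefore fix $N$, and then $\eta$, such that
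$$\frac{\sigma\,|v(0)|^2}{|\beta|}<\frac12,\tag{16}$$
and such that $\pm\sigma$ are simple and strictly exceed all other eigenvalues in modulus. The quotient in (16) is invariant under scaling of $v$, so we now normalize $\|v\|_{L^2}=1$.

**Step 4: Modulation.** Let $\bar F$ be $F$ with conjugated coefficients, and let $f$ be the impulse response of $F$. Put
$$G(z)=F(z-i\Omega)+\bar F(z+i\Omega),\qquad R(z)=g_1(z-i\Omega)+g_1(z+i\Omega).$$
Then $G\in\mathcal S$ and $R\in\mathcal S_2$. By (13), $\|G-R\|_\infty\le22\varepsilon\le\varepsilon_0$.

The complexified range of $H_G$ consists of the functions $e^{i\Omega\tau}p+e^{-i\Omega\tau}q$ with $p,q\in Y$. We use $(p,q)\in Y\oplus Y$ as coordinates, and put $J(p,q)=(p,-q)$. On this fixed finite-dimensional space,
$$A(p,q)=i\Omega J(p,q)+(p',q'),\qquad B=(f,\bar f),\qquad C(p,q)=p(0)+q(0).$$
Moreover,
$$H_G(p,q)=(H_Fq,\ H_{\bar F}\,p)+O(1/\Omega),$$
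because the remaining matrix entries have the denominators $\lambda_j+\lambda_l\mp2i\Omega$.

The limit operator is self-adjoint on $Y\oplus Y$, and it is the complexification of the map in Step 2. Its two dominant eigenvalues $\pm\sigma$ have the eigenvectors $(v,\pm\bar v)$. So $\sigma_2(G)>\sigma_3(G)$ for large $\Omega$, and the projection in Definition 1 is
$$\Pi=\Pi_\infty+O(1/\Omega),$$
where $\Pi_\infty$ is the orthogonal projection onto the span of $(v,0)$ and $(0,\bar v)$.

Since $\Pi_\infty$ commutes with $J$, both $\Pi J(I-\Pi)$ and $(I-\Pi)J\Pi$ are $O(1/\Omega)$. Thus
$$(\Pi J\Pi)^2=\Pi-\Pi J(I-\Pi)J\Pi=\Pi+O(\Omega^{-2}).$$
In the basis $\Pi(v,0),\Pi(0,\bar v)$, the matrix of $\Pi J\Pi$ is $\operatorname{diag}(1,-1)+O(1/\Omega)$. By the last display, its eigenvalues are $\pm1+O(\Omega^{-2})$. We diagonalize it by a change of basis of the form $I+O(1/\Omega)$. In the new basis,
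$$i\Omega-\Pi A\Pi=\operatorname{diag}(-\beta,\ 2i\Omega-\bar\beta)+O(1/\Omega),$$
and the inverse of this matrix tends to $\operatorname{diag}(-1/\beta,0)$.

The first coordinate of $\Pi B$ tends to $\int_0^\infty f\bar v\,d\tau=(H_F\bar v)(0)=\sigma v(0)$, and that of $C\Pi$ tends to $v(0)$. Their second coordinates stay bounded. Hence, as $\Omega\to\infty$,
$$G_2(i\Omega)\to-\frac{\sigma\,v(0)^2}\beta,\qquad G(i\Omega)\to F(0)=2 .$$
By (16), $|G(i\Omega)-G_2(i\Omega)|\ge1$ for large $\Omega$. ∎
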